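# Limits of principal component clustering with the hitting probability metric on dense directed planted partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hitting probability metric $d^\beta$ of Boyd, Fraiman, Marzuola, Mucha, Osting, and Weare turns a directed graph into a symmetric distance matrix. In their experiments, $k$-means on the first $k-1$ principal components of $d^{1/2}$ detected weak communities in dense graphs, and they proposed the optimality of such recovery as a problem. We study it in the directed planted partition model with equal communities, no loops, and edge probabilities converging to limits in $(0,1)$. The distance matrix has two outlying components, asymptotically a linear and a quadratic function of the in-degrees, which carry no information on the communities. For two or three communities, the proposed procedure is therefore asymptotically no better than guessing, even for some fixed edge probabilities in the ratio $10:1$. The next $k-1$ components detect the communities exactly above the Kesten–Stigum threshold, where the edge probabilities differ by order $n^{-1/2}$. For two communities, no algorithm has a lower threshold. Finally, for each $\beta\in(1/2,1]$, any bounded number of leading components needs a signal larger by the sharp factor $(4\beta-2)\sqrt{\log n}$.

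## 1. Introduction

### 1.1. Motivation

A directed graph is often analyzed by computing distances between its nodes and passing them to a standard tool such as principal component analysis (PCA). Boyd et al. [6] designed the hitting probability metric for such uses. On planted partitions with 300 nodes and three communities, they found that PCA on their metric beats PCA on the adjacency matrix when the graph is dense and the communities are weak [6, Section 4.2.3]. Their conclusion lists a proof of optimal weak recovery in this setting as a possible application.

It is not clear that the advantage should survive in large graphs. Random walk distances on dense graphs are dominated by degrees [15], and weak communities enter only through a much smaller correction. We compute this correction accurately enough to locate the communities among the principal components. This shows where the procedure of [6] fails, how to repair it, and how far the repair can go.

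### 1.2. Our contributions

Let $P$ be an irreducible transition matrix on $[n]$ with invariant distribution $\phi$. Write $Q_{ij}$ for the probability that the chain started at $i$ visits $j$ before it returns to $i$. For $\beta\in[1/2,1]$, the (pseudo)metric of [6] is given by $d^\beta(i,i)=0$ and
$$d^\beta(i,j)=-\log\big(\phi_i^{\beta}\phi_j^{\beta-1}Q_{ij}\big),\qquad i\ne j.$$
Let $D^\beta$ be the matrix of these distances.

**The model.** Fix $k\ge2$ and let $n\to\infty$ through multiples of $k$. Choose labels $\sigma\colon[n]\to\mathbb Z_k$ uniformly among those with $n/k$ nodes in each community. Given $\sigma$, include the edges $i\to j$ with $i\neq j$ independently, with probability $p_{\rm in}$ inside communities and $p_{\rm out}\le p_{\rm in}$ between them. Throughout, $p_{\rm in}$ and $p_{\rm out}$ may depend on $n$ but converge to limits in $(0,1)$. Let $A$ be the adjacency matrix and $P$ its row normalization, which is irreducible with probability tending to one. Put
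$$\Delta=p_{\rm in}-p_{\rm out},\qquad \rho=\frac{p_{\rm in}+(k-1)p_{\rm out}}k,\qquad \lambda_n=\frac{\Delta}{k}\sqrt{\frac{2n}{\rho(1-\rho)}},$$
$$s^2=\frac{p_{\rm in}(1-p_{\rm in})+(k-1)p_{\rm out}(1-p_{\rm out})}{k\rho^2}.$$

The *accuracy* of a partition into at most $k$ clusters is its purity, $\frac1n\sum_K\max_a|K\cap\sigma^{-1}(a)|$, where the sum is over clusters. It is always at least $1/k$. *Weak recovery* means accuracy at least $1/k+\epsilon$, for a fixed $\epsilon>0$, with probability tending to one. All limits of random quantities are in probability. Errors in vectors and matrices are measured in the Euclidean and operator norms.

**Principal components.** Let $J=\mathbf 1\mathbf 1^T$ and $\Pi=I-J/n$. PCA centers the columns of $D^\beta$ and takes the singular value decomposition of $\Pi D^\beta$. Its *components* $v_1,\dots,v_{n-1}$ are thus orthonormal eigenvectors in $\mathbf 1^\perp$ of
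$$G^\beta=\Pi (D^\beta)^2\Pi,$$
with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The *scores* of node $i$ are the numbers $\sqrt{\mu_j}\,v_j(i)$. The procedure of [6] applies $k$-means to the first $k-1$ components, with $\beta=1/2$.

Let $\Pi_\sigma$ be the orthogonal projection onto the vectors in $\mathbf 1^\perp$ that are constant on communities. The *overlap* of the $j$th component is $\omega_j=\|\Pi_\sigma v_j\|^2$, so that $\sum_j\omega_j=k-1$. We also need the standardized in-degrees and two vectors made from them:
$$g_j=\frac{\sum_iA_{ij}-(n\rho-p_{\rm in})}{s\rho\sqrt n},\qquad x_1(j)=\frac{g_j}{\sqrt n},\qquad x_2(j)=\frac{g_j^2-1}{\sqrt{2n}}.$$
These are independent of $\sigma$.

Our first result shows that $x_1$ and $x_2$ compete with the communities for the leading positions. Let $\ell=\log2$, and define, at the limiting values of the parameters,
$$a_1=\Big(\ell+\frac{s^2}4\Big)^2,\qquad a_2=\ell^2+\frac{s^4}{32},\qquad a_*=\Big(\ell+\frac{\Delta}{kp_{\rm out}}\Big)^2 .$$
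Note that $a_1>a_2>\ell^2$. A *nearest-center partition* assigns each point to a closest one of at most $k$ distinct centers. This covers both global optima of $k$-means and fixed points of Lloyd's algorithm with distinct centers.

**Theorem 1.1.** *Let $\beta=1/2$.*

1. *If $a_*<a_2$, then $v_1=\pm x_1+o(1)$ and $v_2=\pm x_2+o(1)$.*
2. *If $a_2<a_*<a_1$, then $v_1=\pm x_1+o(1)$ and $\omega_2,\dots,\omega_k\to1$.*
3. *If $a_*>a_1$, then $\omega_1,\dots,\omega_{k-1}\to1$, and an optimal $k$-means partition of the first $k-1$ scores has accuracy tending to $1$.*
4. *Suppose that $k=2$ and $a_*<a_1$, or that $k=3$ and $a_*<a_2$. Then the largest accuracy of any nearest-center partition of the first $k-1$ scores tends to $1/k$.*

If $\Delta\to0$, then $a_*=\ell^2<a_2$. So for two or three communities the procedure needs $\Delta$ of constant order. The metric itself detects much smaller signals.

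**Theorem 1.2.** *Let $\beta=1/2$, $\Delta\to0$, and $\lambda_n\to\lambda\in[0,\infty]$.*

1. *If $\lambda\le1$, then $\max_j\omega_j\to0$.*
2. *If $\lambda>1$, then $\omega_j\to1-\lambda^{-2}$ for $3\le j\le k+1$, and the largest remaining overlap tends to $0$. A randomized rounding of $v_3$ achieves weak recovery.*

The value $\lambda=1$ is the Kesten–Stigum threshold of the model. Discarding two components thus lowers the required $\Delta$ by a factor of order $\sqrt n$. A standard argument shows that no further improvement is possible for $k=2$, and at most a factor $\sqrt k$ in general.

**Proposition 1.3.** *Let $\lambda_n\to\lambda$. Suppose that $k=2$ and $\lambda\le1$, or that $k\geq 3$ and $\lambda<k^{-1/2}$. Then every estimator based on $A$ has accuracy tending to $1/k$.*

One might hope to avoid the degree components by changing $\beta$. Our last theorem shows that every other value loses an unbounded factor.

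**Theorem 1.4.** *Fix $\beta\in(1/2,1]$ and suppose that*
$$\frac{\lambda_n}{(4\beta-2)\sqrt{\log n}}\to c\in[0,\infty).$$
*Then $v_1=\pm x_1+o(1)$, and the following hold.*

1. *If $c<1$, then for every $\epsilon>0$ the sum of $\omega_j$ over all $j\notin[n^{1-c^2-\epsilon},\,n^{1-c^2+\epsilon}]$ tends to $0$.*
2. *If $c>1$, then $\omega_2,\dots,\omega_k\to1$.*

In particular, when $\beta>1/2$ and $\lambda_n$ is bounded, the first $n^{1-\epsilon}$ components together have vanishing overlap.

### 1.3. Relationship to other work on random walk distances and spectral clustering

Von Luxburg, Radl, and Hein [15] showed that hitting and commute times in large, well-connected undirected graphs are governed by degrees. For dense undirected Erdős–Rényi graphs, Ottolini and Steinerberger [17] identified the next term, which records whether the two nodes are adjacent. Theirs is the closest precursor of our expansion. Hitting times have also been studied for undirected block models [14] and for directed Erdős–Rényi graphs [20]. Here we need the whole distance matrix with operator norm error $o(n^{-1/2})$, since the signal at the threshold has order $n^{-1/2}$.

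Entrywise expansion is an established way to study kernel matrices [11], and it is known to produce uninformative outliers in other settings [8]. The parabola traced by $(x_1,x_2)$ resembles the horseshoes of multidimensional scaling [10]. Guarantees for spectral methods based on the adjacency matrix of a digraph appear in, e.g., [7, 22]. We know of no earlier recovery theorem or lower bound for $d^\beta$.

The threshold $1$ and the overlap $1-\lambda^{-2}$ are the classical values for a spiked Wigner matrix [4], and we use the resolvent method of that theory. The new step in Theorem 1.2 is the reduction of the metric to such a matrix. For comparison, the classical threshold for singular vectors of a square matrix with independent entries [5], which models PCA on $A$, corresponds to $\lambda=\sqrt2$. Proposition 1.3 adapts the second moment method of [3, 16]; see [9] for the dense undirected case with two communities. We include it for completeness and claim no novelty for its proof.

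### Outline

Section 2 derives the expansion and proves the results above, apart from the rounding step, which is in Section 3. Section 4 contains examples, and Section 5 discusses what remains open.

## 2. Proofs and discussion of spectral properties

We write $O(b_n)$ for a quantity bounded by $Cb_n$ with probability tending to one. We write $\tilde O(b_n)$ if the bound is $b_n(\log n)^C$. Entrywise bounds are uniform in the indices. Besides the inequalities of Hoeffding, Bernstein, Weyl, and Davis–Kahan, we use four standard facts.

* **(F1)** An $n\times n$ matrix with independent, centered, uniformly bounded entries has norm $O(\sqrt n)$ [21]. If the variances are at most $b$, its norm is $\tilde O(1+\sqrt{nb})$ [19].
* **(F2)** Let $\sqrt n\,W$ be symmetric with zero diagonal and with independent, centered, uniformly bounded entries of variance one above the diagonal. Then $\|W\|\to2$, and the empirical spectral distribution of $W$ tends to the semicircle law [12, 13].
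* **(F3)** A sum of independent, centered, uniformly bounded variables with total variance $V\asymp n$ exceeds $t\sqrt{2V\log n}$ with probability $n^{-t^2+o(1)}$, for each fixed $t>0$ [18].
* **(F4)** For an irreducible aperiodic chain, let $\tau_j$ be the hitting time of $j$ and let $Y=\sum_{t\ge1}(P^t-\mathbf 1\phi^T)$. Then for $i\ne j$ [2, Chapter 2],
$$\phi_j\mathbf E_i\tau_j=1+Y_{jj}-Y_{ij},\qquad \phi_iQ_{ij}=(\mathbf E_i\tau_j+\mathbf E_j\tau_i)^{-1}.$$

### 2.1. The invariant distribution and the fundamental matrix

In Sections 2.1 and 2.2 we allow a slightly more general model, which Section 4.2 will use. The edge $i\to j$, for $i\ne j$, has probability $p_{\sigma(j)-\sigma(i)}$, where each $p_a$, $a\in\mathbb Z_k$, converges to a limit in $(0,1)$. Now $\rho=\frac1k\sum_ap_a$ and $s^2=\frac1{k\rho^2}\sum_ap_a(1-p_a)$, and $p_0$ replaces $p_{\rm in}$ in the definition of $g$. Fix $\eta>0$ such that all $p_a\ge\eta$ for large $n$, and set
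$$T_{ij}=\frac{p_{\sigma(j)-\sigma(i)}}{n\rho}\quad(i,j\in[n]),\qquad T_0=T-J/n,\qquad X=A-n\rho T+p_0I.$$
The matrix $T$ is doubly stochastic with entries at least $\eta/n$, so $\|T_0\|\le1-\eta$. Given $\sigma$, the entries of $X$ are independent and centered. Hence $\|X\|=O(\sqrt n)$. Also $X^T\mathbf 1/(n\rho)=sx_1$. In the planted partition model,
$$T_0=\theta\,\Pi_\sigma,\qquad\theta=\frac{\Delta}{k\rho},\qquad\frac\theta{1-\theta}=\frac{\Delta}{kp_{\rm out}}.\tag{2.1}$$

Given $\sigma$, the $g_j$ are i.i.d., their law does not depend on $\sigma$, and their moments tend to those of a standard normal variable. By the law of large numbers,
$$\langle x_a,x_b\rangle\to\delta_{ab},\qquad \Pi x_a-x_a\to0,\qquad\Pi_\sigma x_a\to0\qquad(a,b\in\{1,2\}).\tag{2.2}$$

**Lemma 2.1.** *With probability tending to one, $P$ is irreducible and aperiodic. Put $u_i=\log(n\phi_i)$. Then*
$$u_i=\tilde O(n^{-1/2}),\qquad Y_{ij}=\tilde O(n^{-1}),\qquad Y_{ii}-Y_{jj}=\tilde O(n^{-3/2}),\tag{2.3}$$
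$$\|u-sx_1\|=\tilde O(n^{-1/2}),\qquad\|u-sx_1\|_\infty=O(n^{-1/2}).\tag{2.4}$$

*Proof.* Hoeffding's inequality and a union bound give three estimates:

* The sum of any row or column of $X$ over one community is $\tilde O(\sqrt n)$.
* The sum of $X$ over any of the $k^2$ blocks is $\tilde O(n)$.
* For all $i,j$, including $i=j$, we have $(A^2)_{ij}=(n\rho)^2(T^2)_{ij}+\tilde O(\sqrt n)$.

The last one uses the independence of the products $A_{il}A_{lj}$ for $l\notin\{i,j\}$. In particular the out-degrees are $r_i=n\rho(1+\tilde O(n^{-1/2}))$, and $P^2-T^2$ has entries $\tilde O(n^{-3/2})$.

For $t\geq2$ write
$$P^{t+1}-T^{t+1}=P(P^t-T^t)+(P-T)T^t.$$
The matrix $T^t$ is constant on blocks, with entries at most $1/(n\rho)$. Each row of $P-T$ sums to $\tilde O(n^{-1/2})$ over each community. So the last term has entries $\tilde O(n^{-3/2})$, uniformly in $t$. Since $P$ is stochastic, induction gives
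$$|(P^t-T^t)_{ij}|\le t\cdot\tilde O(n^{-3/2})\qquad(t\ge2).\tag{2.5}$$

All entries of $P^2$ are at least $\eta/(2n)$. Thus $P$ is irreducible and aperiodic, and Doeblin's bound gives $|(P^t)_{ij}-\phi_j|\le(1-\eta/2)^{\lfloor t/2\rfloor}$. The same bound holds for $|(T^t)_{ij}-1/n|$. Choose $t_0=O(\log n)$ so that these bounds sum to at most $n^{-2}$ over $t\ge t_0$.

Taking $t=t_0$ in (2.5) gives $\phi_j=1/n+\tilde O(n^{-3/2})$, which is the first claim in (2.3). Summing over $t$ gives
$$Y_{ij}=P_{ij}-\frac1n+\sum_{t=2}^{t_0}\Big((T^t)_{ij}-\frac1n\Big)+\tilde O(n^{-3/2}).$$
This proves the other two claims in (2.3), because $P_{ii}=0$ and $(T^t)_{ii}$ does not depend on $i$.

For (2.4), let $\delta=n\phi-\mathbf 1$, so that $u_i=\delta_i+\tilde O(1/n)$. Define
$$y_i=(1+\delta_i)\frac{n\rho}{r_i}-1=\delta_i-\frac{(X\mathbf 1)_i}{n\rho}+\tilde O(1/n).$$
The equation $P^T\phi=\phi$ becomes
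$$\delta=sx_1+\frac{A^Ty}{n\rho}-\frac{p_0}{n\rho}\mathbf 1.\tag{2.6}$$
Since $\|y\|=\tilde O(1)$ and $\|X\|=O(\sqrt n)$, we have $A^Ty/(n\rho)=T^Ty+\tilde O(n^{-1/2})$. By the bound on block sums, both $T^TX\mathbf 1/(n\rho)$ and $T_0^Tx_1$ have norm $\tilde O(n^{-1/2})$. Moreover $T^T\delta=T_0^T\delta$, as $\delta\perp\mathbf 1$. Therefore
$$(I-T_0^T)(\delta-sx_1)=\tilde O(n^{-1/2}),$$
and the first part of (2.4) follows from $\|T_0\|\le1-\eta$.

We now know that $\|\delta\|=O(1)$, and so $\|y\|=O(1)$. Using $|(A^Ty)_j|\le\sqrt n\,\|y\|$ in (2.6) proves the second part. ∎

### 2.2. Structure of the distance matrix

Write $D$ and $G$ for the matrices $D^\beta$ and $G^\beta$ at $\beta=1/2$, and set
$$B=-\Pi D\Pi,\qquad h=\Pi D\mathbf 1/\sqrt n,\qquad\bar u=\Pi u.$$
Inserting $I=\Pi+J/n$ between the two factors of $D^2$ gives
$$G=B^2+hh^T.\tag{2.7}$$
For a square matrix $N$, let $\operatorname{sym}N=(N+N^T)/2$.

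**Proposition 2.2.** *Define $S$ by $B=\ell\,\Pi+\frac14\bar u\bar u^T+S$. Then*
$$\bar u=sx_1+o(1),\qquad h=\frac{s^2}{\sqrt{32}}\,x_2+o(1),\qquad S=\operatorname{sym}\big(T_0(I-T_0)^{-1}\big)+o(1).\tag{2.8}$$
*In the planted partition model with $\Delta\to0$, put $\varepsilon_n=\theta+n^{-1/2}$. Then*
$$S=\frac{\Pi(A+A^T)\Pi}{2n\rho}+o(\varepsilon_n)=\theta\,\Pi_\sigma+O(n^{-1/2})+o(\varepsilon_n).\tag{2.9}$$

*Proof.* Let $U=\operatorname{diag}(u)$ and $N=e^{U/2}Ye^{-U/2}$. This matrix has the same diagonal as $Y$, and its entries are $\tilde O(1/n)$. Fix $i\neq j$ and put $t=(u_i-u_j)/2$. By (F4),
$$\begin{aligned}e^{D_{ij}}&=\sqrt{\phi_i\phi_j}\,(\mathbf E_i\tau_j+\mathbf E_j\tau_i)\\&=(2+N_{ii}+N_{jj})\cosh t+(N_{jj}-N_{ii})\sinh t-N_{ij}-N_{ji}.\end{aligned}$$
By (2.3), the term containing $\sinh t$ is $\tilde O(n^{-2})$. Expanding $\cosh t$ and taking logarithms, we get
$$D_{ij}=\ell+\frac{(u_i-u_j)^2}8+\frac{N_{ii}+N_{jj}-N_{ij}-N_{ji}}2+\tilde O(n^{-2}).$$
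Put $b_i=\ell/2+u_i^2/8+N_{ii}/2$. An entrywise error $\tilde O(n^{-2})$ has operator norm $\tilde O(1/n)$, so
$$D=-\ell I-\tfrac14uu^T-\operatorname{sym}N+b\mathbf 1^T+\mathbf 1b^T+\tilde O(1/n).\tag{2.10}$$
The explicit terms on the right cancel on the diagonal, as they must. It follows that $S=\Pi(\operatorname{sym}N)\Pi+\tilde O(1/n)$.

Next let $E=P-\mathbf 1\phi^T$, so that $Y=E(I-E)^{-1}$. Our bounds on $r_i$, $\|X\|$, and $\phi$ give $E=T_0+\tilde O(n^{-1/2})$. We also have $\|N-Y\|=\tilde O(n^{-1/2})\|Y\|$. Hence
$$N=T_0(I-T_0)^{-1}+\tilde O(n^{-1/2}).$$
Since $T_0=\Pi T_0\Pi$, this proves the formula for $S$ in (2.8). It also shows that $(\operatorname{sym}N)\mathbf 1/\sqrt n=o(1)$. The formula for $\bar u$ follows from (2.2) and (2.4).

To find $h$, note that $\langle u,\mathbf 1\rangle=\tilde O(1)$, because $\sum_i\delta_i=0$. Then (2.10) and the last bound in (2.3) give
$$h=\sqrt n\,\Pi b+o(1)=\frac{\sqrt n}8\,\Pi(u^2)+o(1),$$
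where squares of vectors are taken entrywise. By (2.3) and (2.4),
$$\sqrt n\,\|u^2-s^2x_1^2\|\le\sqrt n\,\|u+sx_1\|_\infty\|u-sx_1\|=o(1).$$
Finally $\sqrt n\,\Pi(x_1^2)=\sqrt2\,\Pi x_2$, which completes the proof of (2.8).

Suppose now that $\Delta\to0$ in the planted partition model. Then $\|E\|\le\theta+\tilde O(n^{-1/2})$, so $\|E\|^2=o(\varepsilon_n)$ and $N=E+o(\varepsilon_n)$. We have $\Pi E\Pi=\Pi P\Pi$, and
$$P\Pi=\operatorname{diag}\Big(\frac{n\rho}{r_i}\Big)\frac{A\Pi}{n\rho},\qquad\frac{A\Pi}{n\rho}=\theta\,\Pi_\sigma+O(n^{-1/2}).$$
The diagonal factor is $I+o(1)$, and (2.9) follows. ∎

### 2.3. The leading components

*Proof of Theorem 1.1.* Combining (2.1), (2.2), (2.7), and (2.8), we obtain
$$G=\ell^2\Pi+(a_1-\ell^2)x_1x_1^T+(a_2-\ell^2)x_2x_2^T+(a_*-\ell^2)\Pi_\sigma+o(1).\tag{2.11}$$
The three finite-rank terms have asymptotically orthogonal ranges. The Davis–Kahan theorem gives all the assertions about components and overlaps. It also gives $v_1=\pm x_1+o(1)$ whenever $a_*<a_1$.

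Consider the accuracy in part 3. The $n\times(k-1)$ matrix of scores is within $o(1)$, in Frobenius norm, of $\sqrt{a_*}\,V$, where the columns of $V$ form an orthonormal basis of the range of $\Pi_\sigma$. The true partition therefore has $k$-means cost $o(1)$. So does an optimal partition, and its cost for the rows of $V$ is then also $o(1)$.

Rows of $V$ from different communities are at squared distance $2k/n$. A cluster with $m$ nodes, of which $m_a$ lie in community $a$, thus costs
$$\frac k{nm}\Big(m^2-\sum_am_a^2\Big)\ge\frac kn\big(m-\max_am_a\big).$$
Summing over clusters shows that the accuracy tends to $1$.

For part 4, first let $k=3$, and choose signs so that $v_a=x_a+o(1)$ for $a=1,2$. In each community, the empirical law of the points $\sqrt n\,(v_1(i),v_2(i))$ converges weakly to the law $\pi$ of
$$\big(\zeta,\ (\zeta^2-1)/\sqrt2\big),\qquad\zeta\sim\mathcal N(0,1).$$
This law gives zero mass to every line.

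Weak convergence $\pi_n\to\pi$ is consequently uniform over intersections of at most two open or closed half-planes. Indeed, given such sets $K_n$, pass to a subsequence along which their unit normals converge and their offsets converge in $[-\infty,\infty]$. The indicators of $K_n$ then converge locally uniformly off at most two lines. So $\pi_n(K_n)$ and $\pi(K_n)$ have the same limit.

The scores differ from these points by a rescaling of the axes, which preserves half-planes. Each cluster of a nearest-center partition lies between an open Voronoi cell and its closure. It therefore meets all communities in the same number of nodes, up to $o(n)$, uniformly in the centers. The accuracy is $1/3+o(1)$. For $k=2$ the same argument applies to $v_1$, the law of $\zeta$, and half-lines. ∎

**Remark 2.3.** Part 4 also holds if one clusters the loading vectors $Dv_j/\sqrt{\mu_j}$ instead of the scores. We have $Dv_j=-Bv_j+\langle h,v_j\rangle\mathbf 1/\sqrt n$. For the components in question, this is a nonzero multiple of $x_j$ plus a constant vector, up to $o(1)$. The limit law changes only by an invertible affine map.

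### 2.4. The Kesten–Stigum threshold

When $\Delta\to0$, the error in (2.11) may exceed the signal. The next lemma removes the large eigenvalues at a cost that is only quadratic in the perturbation.

**Lemma 2.4.** *Let $F$ and $K$ be symmetric operators on a Euclidean space. Suppose that $F$ is positive semidefinite of rank $r$, with least nonzero eigenvalue $f$. Let $\Theta$ project onto $\ker F$, and let $\hat\Theta$ project onto the orthogonal complement of $r$ leading eigenvectors of $F+K$. Then*
$$\|\hat\Theta-\Theta\|\le\frac{2\|K\|}f,\qquad\|\hat\Theta(F+K)\hat\Theta-\Theta K\Theta\|\le\frac{8\|K\|^2}f.$$

*Proof.* Weyl's inequality gives $\|(F+K)\hat\Theta\|\le\|K\|$. Thus $\|F\hat\Theta\|\le2\|K\|$, and $\|(I-\Theta)\hat\Theta\|\le2\|K\|/f$. For orthogonal projections of equal rank, this last norm equals $\|\hat\Theta-\Theta\|$.

Now $\hat\Theta F\hat\Theta=\hat\Theta(I-\Theta)F\hat\Theta$ has norm at most $4\|K\|^2/f$. The same bound holds for $\hat\Theta K\hat\Theta-\Theta K\Theta$. ∎

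We apply the lemma on $\mathbf 1^\perp$ and extend all operators by zero on $\mathbf 1$.

*Proof of Theorem 1.2.* **Removing the degree components.** By (2.7), $G-\ell^2\Pi=F+K$, where
$$F=\Big(\frac\ell2+\frac{\|\bar u\|^2}{16}\Big)\bar u\bar u^T+hh^T,\qquad K=2\ell S+S^2+\frac14(\bar u\bar u^TS+S\bar u\bar u^T).$$
By Proposition 2.2, $F$ has rank two, its nonzero eigenvalues have positive limits, and $\|K\|=O(\varepsilon_n)$. The projection onto its kernel satisfies
$$\Theta=\Pi-x_1x_1^T-x_2x_2^T+o(1),\qquad\Theta\Pi_\sigma=\Pi_\sigma+o(1).\tag{2.12}$$
Since $\Theta\bar u=0$ exactly, $\Theta K\Theta=2\ell\,\Theta S\Theta+O(\varepsilon_n^2)$. Define
$$\hat M=\frac1\ell\sqrt{\frac{n\rho}{2(1-\rho)}}\;\hat\Theta(G-\ell^2\Pi)\hat\Theta,\qquad M=\frac{\Pi(A+A^T)\Pi}{\sqrt{2n\rho(1-\rho)}}.$$
The matrix $\hat M$ annihilates $\mathbf 1,v_1,v_2$. Its remaining eigenvectors are $v_3,v_4,\dots$, in order of decreasing eigenvalue. Lemma 2.4 and (2.9) give
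$$\hat M=\Theta M\Theta+o(1+\lambda_n).\tag{2.13}$$

We have $M=\lambda_n\Pi_\sigma+O(1)$. If $\lambda=\infty$, then $\hat M/\lambda_n=\Pi_\sigma+o(1)$, and the assertions about overlaps follow. Assume from now on that $\lambda<\infty$, so that $\Delta=O(n^{-1/2})$.

**Making the noise independent of the labels.** Take independent uniform variables $\xi_{ij}\in[0,1]$ for $i\ne j$, independent of $\sigma$. Realize $A$ together with an Erdős–Rényi digraph $A^0$ by setting
$$A_{ij}=1\{\xi_{ij}\le p_{\sigma(j)-\sigma(i)}\},\qquad A^0_{ij}=1\{\xi_{ij}\le\rho\}.$$
Given $\sigma$, the entries of $A-A^0$ are independent and have variance at most $\Delta$. The mean of $A-A^0$ is $\frac{n\Delta}k\Pi_\sigma-(p_{\rm in}-\rho)I$, and by (F1) the deviation from this mean is $\tilde O(n^{1/4})$. Therefore
$$M=\Pi W\Pi+\lambda\Pi_\sigma+o(1),\qquad W=\frac{A^0+(A^0)^T-2\rho(J-I)}{\sqrt{2n\rho(1-\rho)}}.$$

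Let $g^0$ be the vector $g$ for the graph $A^0$. Bernstein's inequality gives $\|g-g^0\|_\infty=\tilde O(n^{-1/4})$ and $\|g\|_\infty=\tilde O(1)$. So replacing $g$ by $g^0$ changes $x_1$ and $x_2$ by $o(1)$. By (2.2) and (2.12), the projection $\Theta_0$ onto $\{\mathbf 1,g^0,(g^0)^2\}^\perp$ equals $\Theta+o(1)$. Hence (2.13) becomes
$$\hat M=W_0+\lambda\Pi_\sigma+o(1),\qquad W_0=\Theta_0W\Theta_0.\tag{2.14}$$
The matrix $W_0$ is independent of $\sigma$. By (F2), $\|W_0\|\le2+o(1)$. Its empirical spectral distribution tends to the semicircle law, since $W_0-W$ has rank at most six.

**Computing the overlaps.** Let $f_1,\dots,f_{k-1}$ be real mean-zero functions on $\mathbb Z_k$, orthonormal for the uniform distribution. Put $V_{ia}=f_a(\sigma(i))/\sqrt n$, so that $VV^T=\Pi_\sigma$. Fix a nonreal $z$, and let $R=(zI-W_0)^{-1}$. Then $\frac1n\operatorname{tr}R\to m(z)$, where $m(z)=(z-\sqrt{z^2-4})/2$ is the Stieltjes transform of the semicircle law. We claim that
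$$V^TRV\to m(z)I_{k-1}.$$

If the labels were i.i.d. and uniform, then given $R$ the entries of $V^TRV-(\frac1n\operatorname{tr}R)I$ would have mean zero and variance $O(n^{-2}\|R\|_F^2)=O(1/n)$. Such labels can be turned into uniform balanced labels by reassigning $\tilde O(\sqrt n)$ randomly chosen surplus nodes. This changes $V$ by $o(1)$, which proves the claim.

By (2.14) and the resolvent identity,
$$V^T(zI-\hat M)^{-1}V=(I-\lambda V^TRV)^{-1}V^TRV+o(1)\to\frac{m(z)}{1-\lambda m(z)}I_{k-1}.$$
The scalar on the right is the Stieltjes transform of the probability measure
$$\nu=\frac{\sqrt{4-x^2}}{2\pi(1-\lambda x+\lambda^2)}1_{[-2,2]}(x)\,dx+1_{\{\lambda>1\}}(1-\lambda^{-2})\,\delta_{\lambda+1/\lambda}.$$
Let $\hat\mu_j$ be the eigenvalue of $\hat M$ at $v_j$. It follows that the matrix-valued measure
$$\nu_n=\sum_j(V^Tv_j)(V^Tv_j)^T\delta_{\hat\mu_j}$$
converges weakly to $\nu I_{k-1}$. Its trace has an atom of mass at least $\omega_j$ at $\hat\mu_j$. If $\lambda\le1$, then $\nu$ has no atoms, and so $\max_j\omega_j\to0$.

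If $\lambda>1$, fix $t\in(2,\lambda+1/\lambda)$. By (2.14) and Weyl's inequality, at most $k-1$ eigenvalues of $\hat M$ exceed $t$. On the other hand, $\nu_n((t,\infty))\to(1-\lambda^{-2})I_{k-1}$, which has full rank. So exactly $k-1$ eigenvalues exceed $t$, and their eigenvectors are $v_3,\dots,v_{k+1}$.

The square matrix $\Omega=V^T[v_3\ \cdots\ v_{k+1}]$ thus satisfies $\Omega\Omega^T\to(1-\lambda^{-2})I$. The same is then true of $\Omega^T\Omega$, whose diagonal entries are $\omega_3,\dots,\omega_{k+1}$. The remaining overlaps vanish uniformly because $\nu$ has no atom in $(-\infty,t]$. The assertion about rounding follows from Lemma 3.1 below. ∎

### 2.5. A lower bound for all estimators

*Proof of Proposition 1.3.* Let $\mathbf E_0$ denote expectation for the Erdős–Rényi digraph of density $\rho$. Let $L_\sigma$ be the likelihood ratio of the model with labels $\sigma$, and let $L$ be its average over $\sigma$. For balanced labelings $\sigma,\sigma'$, put
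$$t_{ab}=\frac{k^2}n\,|\{i:\sigma(i)=a,\ \sigma'(i)=b\}|\in[0,k],\qquad\chi=\operatorname{tr}(\Pi_\sigma\Pi_{\sigma'})=\frac1{k^2}\sum_{a,b}(t_{ab}-1)^2.$$
Independence of the edges gives
$$\mathbf E_0L_\sigma L_{\sigma'}=\prod_{i\ne j}\Big(1+\frac{n\lambda_n^2}2(\Pi_\sigma)_{ij}(\Pi_{\sigma'})_{ij}\Big)\le e^{n\lambda_n^2\chi/2}.$$

For independent uniform balanced labelings, the method of types bounds the probability of a given table $(t_{ab})$ by $n^{O(1)}e^{-nH}$, where
$$H=\frac1{k^2}\sum_{a,b}(t_{ab}\log t_{ab}-t_{ab}+1).$$
The function $t\log t$ has second derivative at least $1/k$ on $(0,k]$, so $H\ge\chi/(2k)$. For $k=2$ we have $t_{ab}=1\pm\sqrt\chi$, and the power series gives $H\ge\chi/2+\chi^2/12$.

Fix $\epsilon>0$, and let $Z$ be the average of $L_\sigma L_{\sigma'}1\{\chi\ge\epsilon\}$ over $\sigma,\sigma'$. There are polynomially many tables, so $\mathbf E_0Z\to0$ under either hypothesis.

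Now draw $A$ from the planted model, and draw $\sigma,\sigma'$ independently from the posterior. Since $Z\le L^2$,
$$\mathbf P[\chi\ge\epsilon]=\mathbf E_0[Z/L]\le\mathbf E_0\sqrt Z\to0.$$
As $\chi\le k-1$, we conclude that $\mathbf E\,\|\mathbf E[\Pi_\sigma\mid A]\|_F^2=\mathbf E\chi\to0$. For any cluster $K$ computed from $A$ and independent randomness,
$$\frac k{n^2}\,\mathbf E\sum_a\Big(|K\cap\sigma^{-1}(a)|-\frac{|K|}k\Big)^2=\frac1n\,\mathbf E\big[\mathbf 1_K^T\,\mathbf E[\Pi_\sigma\mid A]\,\mathbf 1_K\big]\to0.$$
So the accuracy tends to $1/k$. ∎

### 2.6. Other values of $\beta$

Changing $\beta$ adds a matrix of rank at most two to the off-diagonal distances. The diagonal must stay zero, however, and the resulting diagonal correction has high rank. This is the source of the logarithmic loss.

*Proof of Theorem 1.4.* Let $\gamma=\beta-1/2$ and $\ell_n=\ell+2\gamma\log n$. For $i\ne j$ we have $D^\beta_{ij}=D_{ij}-\gamma\log(\phi_i\phi_j)$, so
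$$D^\beta=D+2\gamma(\log n)(J-I)-\gamma(u\mathbf 1^T+\mathbf 1u^T)+2\gamma U.$$
As in (2.7), $G^\beta=B_\beta^2+h_\beta h_\beta^T$, where
$$B_\beta=\ell_n\Pi+\tfrac14\bar u\bar u^T+S_\beta,\qquad S_\beta=S-2\gamma\,\Pi U\Pi,\qquad h_\beta=h-\gamma\frac{n-2}{\sqrt n}\,\bar u.$$

Put $\kappa=2\gamma s\sqrt{2\log n/n}$ and $\Lambda=\operatorname{diag}(-g/\sqrt{2\log n})$. The hypothesis implies $\Delta\to0$, and so $\theta=(1+o(1))s\lambda_n/\sqrt{2n}$ and $\theta/\kappa\to c$. By (2.9) and the second bound in (2.4),
$$S_\beta/\kappa=c\,\Pi_\sigma+\Pi\Lambda\Pi+o(1).$$
By (F3) and the independence of the $g_i$,
$$\|\Lambda\|\le1+o(1),\qquad|\{i:\Lambda_{ii}>t\}|=n^{1-t^2+o(1)}\quad\text{for fixed }t\in(0,1).\tag{2.15}$$

Apply Lemma 2.4 with $F=h_\beta h_\beta^T$ and $K=B_\beta^2-\ell_n^2\Pi$. Here $f\asymp n$ and $\|K\|=O(\log n)$. The first conclusion of the lemma gives
$$v_1=\pm h_\beta/\|h_\beta\|+o(1)=\pm x_1+o(1).$$
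By (2.2), $\omega_1\to0$ and $\Theta\Pi_\sigma=\Pi_\sigma+o(1)$.

From $\Theta h_\beta=0$ and $\|h\|=O(1)$ we get $\|\Theta\bar u\|=O(n^{-1/2})$. Together with $\|S_\beta\|=\tilde O(n^{-1/2})$, this yields $\Theta K\Theta=2\ell_n\Theta S_\beta\Theta+\tilde O(1/n)$. The second conclusion of the lemma now gives
$$\hat M:=\frac{\hat\Theta(G^\beta-\ell_n^2\Pi)\hat\Theta}{2\ell_n\kappa}=c\,\Pi_\sigma+\Theta\Lambda\Theta+o(1).\tag{2.16}$$

Let $\hat\mu_2\ge\hat\mu_3\ge\cdots$ be the eigenvalues of $\hat M$ at $v_2,v_3,\dots$. Since
$$\|\Lambda\Pi_\sigma\|_F^2=\frac{(k-1)\|g\|^2}{2n\log n}\to0,$$
we obtain
$$\sum_{j\ge2}(\hat\mu_j-c)^2\omega_j\le\|(\hat M-cI)\Pi_\sigma\|_F^2\to0.\tag{2.17}$$

Suppose that $c<1$. The main term in (2.16) differs from $\Lambda$ by a matrix of bounded rank. By (2.15) and Weyl's inequalities, $\hat M$ has $n^{1-t^2+o(1)}$ eigenvalues above each fixed $t\in(0,1)$. Given $\epsilon>0$, there is therefore a constant $\epsilon'>0$ such that, with probability tending to one:

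* $\hat\mu_j>c+\epsilon'$ for $2\le j\le n^{1-c^2-\epsilon}$;
* $\hat\mu_j\le c-\epsilon'$ for $j\ge n^{1-c^2+\epsilon}$, a range that is empty if $c=0$.

Part 1 follows from (2.17).

Suppose that $c>1$, and fix $t\in(1,c)$. By (2.15) and (2.16), at most $k-1$ eigenvalues of $\hat M$ exceed $t$. By (2.17), their eigenvectors have total overlap $k-1-o(1)$. Each overlap is at most $1$, so these eigenvectors are $v_2,\dots,v_k$ and each overlap tends to $1$. ∎

## 3. Computational methods

The repaired procedure computes $D$ in $O(n^3)$ operations as in [6], extracts $k+1$ principal components, and discards the first two. For weak recovery it is enough to round $v_3$. In the setting of Theorem 1.2, the next lemma applies with any fixed $b\in(0,\sqrt{1-\lambda^{-2}})$.

**Lemma 3.1.** *Suppose that $\omega_3\ge b^2$ with probability tending to one, where $b>0$ is fixed. Put $r=k/b$, and let $z_i$ be the point of $[-r,r]$ closest to $\sqrt n\,v_3(i)$. Independently for each $i$, put node $i$ in the first cluster with probability $\frac12+\frac{z_i}{2r}$, and in the second otherwise. The accuracy is at least $\frac1k+\frac{b^2}{2k^2}-o(1)$.*

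*Proof.* The $k$ community means of $y=\sqrt n\,v_3$ have average $0$ and mean square $\omega_3$. So two of them differ by at least $2b$.

We have $|y_i-z_i|\le y_i^2/(4r)$, and the mean of $y_i^2$ over a community is at most $k$. Passing from $y$ to $z$ therefore changes each community mean by at most $b/4$. Thus there are communities $a$ and $a'$ such that the mean of $z$ on $a$ exceeds its mean on $a'$ by at least $b$.

Count the nodes of community $a$ in the first cluster together with those of community $a'$ in the second. Their expected number is at least $\frac nk(1+\frac b{2r})$. Hoeffding's inequality completes the proof. ∎

By (2.13), the retained components come, to leading order, from the simple symmetrization $A+A^T$ with the two degree directions projected out. This is why the metric reaches the threshold $\lambda=1$.

## 4. Examples

### 4.1. Well-separated communities that are missed

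Take $k=3$, $p_{\rm in}=0.1$, and $p_{\rm out}=0.01$. Then $\rho=0.04$ and $s^2=22.875$, and
$$a_1\approx41.1,\qquad a_2\approx16.8,\qquad a_*\approx13.6.$$
Asymptotically, five sixths of the edges lie inside communities. Nevertheless, by Theorem 1.1, the plot of the first two components converges, after scaling, to a law on a parabola that is the same for all three communities. The accuracy of $3$-means tends to $1/3$. By (2.11), the communities lie in the third and fourth components.

### 4.2. Communities defined by direction

Take $k=3$ and $(p_0,p_1,p_2)=(\rho,\rho+\alpha,\rho-\alpha)$ in the model of Section 2.1, with fixed $0<\alpha<\min(\rho,1-\rho)$. Edges then tend to circulate around the three communities. The matrix $T_0$ is antisymmetric and satisfies $T_0^2=-\vartheta^2\Pi_\sigma$, where $\vartheta=\alpha/(\sqrt3\rho)$. Proposition 2.2 gives
$$S=-\frac{\vartheta^2}{1+\vartheta^2}\,\Pi_\sigma+o(1),\qquad0<\frac{\vartheta^2}{1+\vartheta^2}<\frac14<\ell.$$
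Hence (2.11) holds with $a_*$ replaced by a number strictly below $\ell^2$, and $\omega_{n-2},\omega_{n-1}\to1$. These communities occupy the last two principal components of $d^{1/2}$. All earlier components together have vanishing overlap.

### 4.3. Graphs with 300 nodes

The following comparison is heuristic, since it applies asymptotic formulas at a fixed size. For weak signals, $a_*-\ell^2\approx\sqrt2\,\ell s\lambda_n/\sqrt n$. One community direction should therefore take second place when
$$n\lesssim2048\,\ell^2\lambda_n^2/s^6\approx984\,\lambda_n^2\Big(\frac\rho{1-\rho}\Big)^3.$$
An advantage over PCA on $A$ is expected mainly for $1<\lambda_n<\sqrt2$. At $n=300$, the two conditions are compatible only for $\rho\gtrsim0.35$. This agrees qualitatively with the advantage on dense, weakly clustered graphs reported in [6]. For $\rho\le1/2$, it suggests that the advantage disappears by about 2,000 nodes unless more components are retained.

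## 5. Conclusion

For dense, balanced, loop-free directed planted partitions, we have located the communities among the principal components of the hitting probability metric. With two or three communities, the procedure of [6] needs a signal of constant order. Discarding two components lowers the requirement to the Kesten–Stigum threshold, which is optimal among all algorithms for two communities. No $\beta\in(1/2,1]$ comes within a constant factor of that threshold with a bounded number of leading components.

Several cases are not settled here. For $k\geq3$ we proved optimality only up to a factor $\sqrt k$. For large $k$, exact optimality should not be expected, since inefficient algorithms cross the Kesten–Stigum threshold in undirected models [1, 3]. We did not determine the accuracy of $3$-means when $a_2\le a_*\le a_1$, nor that of the $k$-medoids method also tested in [6]. Our proofs use equal community sizes and the absence of loops, and either change can alter the degree components. Finally, when $\rho\to0$, higher powers of $u_i-u_j$ should matter in the expansion of the metric. We expect the number of uninformative leading components to grow as the graph becomes sparser.

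## References

[1] E. Abbe, *Community detection and stochastic block models: recent developments*, J. Mach. Learn. Res., 18 (2018).

[2] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[3] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, *Information-theoretic thresholds for community detection in sparse networks*, Proc. COLT, 2016.

[4] F. Benaych-Georges and R. R. Nadakuditi, *The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices*, Adv. Math., 227 (2011).

[5] F. Benaych-Georges and R. R. Nadakuditi, *The singular values and vectors of low rank perturbations of large rectangular random matrices*, J. Multivariate Anal., 111 (2012).

[6] Z. M. Boyd, N. Fraiman, J. L. Marzuola, P. J. Mucha, B. Osting, and J. Weare, *A metric on directed graphs and Markov chains based on hitting probabilities*, SIAM J. Math. Data Sci., 3 (2021); arXiv:2006.14482.

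[7] S. Coste and L. Stephan, *A simpler spectral approach for clustering in directed networks*, arXiv:2102.03188.

[8] R. Couillet and F. Benaych-Georges, *Kernel spectral clustering of large dimensional data*, Electron. J. Stat., 10 (2016).

[9] Y. Deshpande, E. Abbe, and A. Montanari, *Asymptotic mutual information for the balanced binary stochastic block model*, Inf. Inference, 6 (2017).

[10] P. Diaconis, S. Goel, and S. Holmes, *Horseshoes in multidimensional scaling and local kernel methods*, Ann. Appl. Stat., 2 (2008).

[11] N. El Karoui, *The spectrum of kernel random matrices*, Ann. Statist., 38 (2010).

[12] Z. Füredi and J. Komlós, *The eigenvalues of random symmetric matrices*, Combinatorica, 1 (1981).

[13] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[14] M. Löwe and S. Terveer, *Hitting times for random walks on the stochastic block model*, preprint, 2024.

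[15] U. von Luxburg, A. Radl, and M. Hein, *Hitting and commute times in large random neighborhood graphs*, J. Mach. Learn. Res., 15 (2014); see also arXiv:1003.1266.

[16] E. Mossel, J. Neeman, and A. Sly, *Reconstruction and estimation in the planted partition model*, Probab. Theory Related Fields, 162 (2015).

[17] A. Ottolini and S. Steinerberger, *Concentration of hitting times in Erdős–Rényi graphs*, J. Graph Theory, 2024.

[18] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[19] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[20] T. M. van Belle and A. Klimovsky, *Hitting times of non-reversible Markov chains via the singular value decomposition*, arXiv:2611.40113.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] Z. Wang, Y. Liang, and P. Ji, *Spectral algorithms for community detection in directed networks*, arXiv:2008.03820.
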